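# Unitary propagation in finite dimension: a Maxwell threshold and a critical phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability $P_{\rm succ}$, over both the formula and the run, that unitary propagation with random free choices solves a random $K$-SAT formula with finite-dimensional structure. The $N=L^d$ variables lie on a torus. The clauses have range $W$, and their number is Poisson with mean $\alpha N$. For all $K\ge3$ and $d\ge1$ we compute the limit of $-N^{-1}\ln P_{\rm succ}$ as $W\to\infty$ with $L\gg W\ln W$. It vanishes up to a ratio $\alpha_{\rm M}$ well above the mean-field threshold $\alpha_{\rm R}$ ($3.67$ against $8/3$ for $K=3$). For $d=1$ and $N\ge W^{5/3}$ the whole interval $(\alpha_{\rm R},\alpha_{\rm M}]$ is critical, with $-\ln P_{\rm succ}=NW^{-2/3+o(1)}$. For $d\ge2$, when $L\to\infty$ before $W\to\infty$, the mean fraction of clauses violated by a single run vanishes exactly when $\alpha\le\alpha_{\rm M}$. The proofs rest on an exact mapping onto the hysteresis of a random-field ferromagnet.

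*Introduction.* Search heuristics for satisfiability (SAT) rely on unitary propagation (UP): a clause with one literal left forces that literal. The simplest heuristic, called R, makes a random choice whenever nothing is forced. On uniformly random formulas with $N$ variables and $\alpha N$ clauses, R succeeds with probability bounded away from zero below a ratio $\alpha_{\rm R}$, and with exponentially small probability above it [1,2].

Deroulers and Monasson [1] argued that this transition is universal. With $\epsilon=\alpha/\alpha_{\rm R}-1$, they found $-\ln P_{\rm succ}\simeq N^\lambda\Phi(\epsilon N^\theta)$, where $\lambda=1/6$ and $\theta=1/3$, and a growth as $N\epsilon^{5/2}$ beyond the window. They asked what happens when the clauses are embedded in a finite-dimensional space, and whether $\theta$ changes.

We treat this question for R and for clauses of large range, and find that the threshold itself moves. The ratio $\alpha_{\rm R}$ only marks the appearance of metastable states. The failure transition is located by a Maxwell construction, as in the Lebowitz–Penrose theory of fluids [3]. In one dimension a critical phase opens between the two ratios, and we determine its exponent.

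Schwarz and Middleton [4] observed that short-range formulas contain local contradictions at every positive ratio. Montanari and Sinton [5] studied the statics of XORSAT with large range in one dimension. The closest work is on spatial coupling [6,7]. For an open chain of coupled formulas, with UP started from its weakly constrained end, Achlioptas, Hassani, Macris and Urbanke [7] reached the ratio $3.67$. That mechanism uses the boundary, and it is absent from the deterministic equations of a periodic chain [6]. Here there is no boundary and the algorithm ignores the geometry. Nucleation and fluctuations then decide the outcome, and our results describe their cost.

*Definitions and results.* Fix $K\ge3$ and $d\ge1$. The variables are the sites of $\Lambda=(\mathbb Z/L\mathbb Z)^d$, and $N=L^d$. Let $W$ divide $L$, and put $V=W^d$ and $\ell=\ln W$. The *windows* are the sets $B_z=z+\{0,\dots,W-1\}^d$ with $z\in\Lambda$. Those with $z\in W\mathbb Z^d$ are called *blocks*.

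Each window independently carries a Poisson number of clauses with mean $\alpha$. Each clause has $K$ distinct uniform variables in its window, and uniform signs. The case $W=L$ is the mean-field model.

R assigns one variable at a time. Variables that carry unit clauses are served in order of arrival, with ties broken by position. Each takes the value demanded by its earliest unit clause, with ties broken at random. When there is no unit clause, R makes a *free choice*: a uniform unassigned variable receives a uniform value. We let the run continue after a contradiction. Let $\mathcal E$ be the final number of violated clauses. Then $P_{\rm succ}=\mathbb P(\mathcal E=0)$, averaged over formulas and runs as in [1].

Put $\gamma=2^{1-K}\alpha$ and
$$\delta_2(t)=K(K-1)\gamma\,t^{K-2}(1-t),\qquad h(t)=t+(1-t)\ln(1-t).$$
The maximum of $\delta_2$ on $[0,1]$ is $\alpha/\alpha_{\rm R}$. The two thresholds are
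$$\alpha_{\rm R}=\frac{2^{K-1}}K\Big(\frac{K-1}{K-2}\Big)^{K-2},\qquad \alpha_{\rm M}=2^{K-1}\min_{0<t\le1}\frac{h(t)}{t^K}.$$
For $K=3$ they equal $8/3$ and $3.671\ldots$, and their ratio $\alpha_{\rm M}/\alpha_{\rm R}$ is asymptotic to $K/e$ for large $K$. The minimum in the second formula is the satisfiability threshold of random $K$-XORSAT [8].

With $\xi$ an exponential variable of mean one, define
$$Y_\tau(\xi)=(K\gamma\tau^{K-1}-\xi)_+-(K-1)\gamma\tau^K,$$
$$\omega(\alpha)=\max_{0\le b\le1/2,\ 0\le\tau\le1}\big(-\ln\mathbb E\,e^{-bY_\tau(\xi)}\big),\qquad q(\alpha)=\max_{0\le t\le1}\big(\gamma t^K-h(t)\big).$$
Thus $q=0$ exactly when $\alpha\le\alpha_{\rm M}$.

Throughout, $\alpha$ varies in a compact subset of the stated open interval. The constants $c,C>0$ depend only on that set and on $K$ and $d$, and $W$ is assumed large enough.

**Theorem 1.** *For every $d\ge1$ and $\alpha\in(0,\infty)$,*
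$$\omega(\alpha)-\frac CV\ \le\ -\frac{\ln P_{\rm succ}}N\ \le\ \omega(\alpha)+\frac{C\ell^4}{W^{2/3}}+\frac{CW\ell}{L}.$$
*Moreover $c(\alpha-\alpha_{\rm M})_+^2\le\omega(\alpha)\le C(\alpha-\alpha_{\rm M})_+^2$.*

**Theorem 2.** *(a) For every $d\ge1$ and $\alpha\in(0,\alpha_{\rm R})$, we have $-\ln P_{\rm succ}\le CN/V$.*

*(b) For $d=1$, $N\ge W^{5/3}$ and $\alpha\in(\alpha_{\rm R},\infty)$,*
$$c\Big[\frac{\ell^{-10}}{W^{2/3}}+(\alpha-\alpha_{\rm M})_+^2\Big]\le-\frac{\ln P_{\rm succ}}N\le C\Big[\frac{\ell^{4}}{W^{2/3}}+(\alpha-\alpha_{\rm M})_+^2\Big].$$

**Theorem 3.** *For $d\ge2$ and every $\alpha>0$,*
$$\lim_{W\to\infty}\ \limsup_{L\to\infty}\ \Big|\frac{\mathbb E\,\mathcal E}N-\frac{q(\alpha)}2\Big|=0 .$$

*Analysis of the R algorithm.* For a $K$-set $e$ let $\nu(e)=\gamma\,\#\{z:e\subset B_z\}/\binom VK$. This is the mean number of clauses on $e$ that have one of two prescribed sign patterns. For $S\subset\Lambda$ put $t_z=t_z(S)=|S\cap B_z|/V$ and
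$$U(S)=\sum_{e\subset S}\nu(e),\qquad J_v(S)=\sum_{e\ni v,\ e\setminus v\subset S}\nu(e).$$
For distinct $u,v\notin S$ put $a_{uv}=J_v(S\cup u)-J_v(S)$. The function $J_v$ increases with $S$, and $a_{uv}=a_{vu}$. Counting subsets of windows gives
$$U=\gamma\sum_z\big(t_z^K+O(V^{-1})\big),\qquad J_v=\frac{K\gamma}V\sum_{B_z\ni v}t_z^{K-1}+O(V^{-1}),\tag{1}$$
$$a_{uv}=\frac{K(K-1)\gamma}{V^2}\sum_{B_z\ni u,v}\big(t_z^{K-2}+O(V^{-1})\big),\qquad \sum_{v\notin S\cup u}a_{uv}=\frac1V\sum_{B_z\ni u}\delta_2(t_z)+O(V^{-1}).\tag{2}$$

Let $S$ be the set of assigned variables, and suppose that $u$ is assigned next. The numbers of new unit clauses on the remaining variables $v$ are independent Poisson variables with means $a_{uv}$, and their signs are fair. They are independent of the past, because a $K$-set is examined only once, when all but one of its variables have been assigned.

Call a variable *pending* from its first unit clause, or its free choice, until it is assigned. Every further unit clause on it is a *surplus* clause. Let $X$ be the total number of surplus clauses. Only these can be violated, and their signs do not affect the run. Given $X$, the variable $\mathcal E$ is therefore binomial with parameters $X$ and $1/2$.

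We realise this process by a threshold construction of the kind introduced by Sellke for epidemics [9]. Give each site $v$ an independent Poisson process of rate one on $(0,\infty)$, with first point $\xi_v$. While $v$ is unassigned, read its process up to $s+J_v(S)$. The *field* $s$ starts at $0$ and increases continuously whenever no variable is pending.

A point met through an increase of $s$ is a free choice. A point met through a jump of $J_v$ is a unit clause. Independence of Poisson increments shows that this has the correct law. An *avalanche* consists of the assignments made at one value of the field.

Let $s_v$ and $S_v$ be the field and the assigned set just before $v$ is assigned. Since $\sum_vJ_v(S_v)=U(\Lambda)=\gamma N$, we may define
$$Q_v=s_v+J_v(S_v)-\xi_v\ge0,\qquad Q=\sum_vQ_v=\sum_v(\gamma+s_v-\xi_v).\tag{3}$$
Call a set $A$ *$s$-stable* if $\xi_v>s+J_v(A)$ for all $v\notin A$. By monotonicity of $J_v$, the set $S(s)=\{v:s_v\le s\}$ is the smallest $s$-stable set. In particular $s_v\le\xi_v$.

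This is the zero-temperature dynamics, in a slowly rising field [10], of the random-field ferromagnet
$$H_s(A)=\sum_{v\in A}(\xi_v-s)-U(A),$$
and $Q$ is the dissipated heat.

**Lemma 1.** *Serve the pending variables by any deterministic rule that depends only on the history of the assigned and pending sets. Then $Q$ does not depend on the rule. Given $(\xi_v)$, the variable $X$ is Poisson with mean $Q$. Hence*
$$P_{\rm succ}=\mathbb E\,2^{-X}=\mathbb E\,e^{-Q/2},\qquad \mathbb E\,\mathcal E=\tfrac12\mathbb E\,Q.\tag{4}$$
*If $S$ is the assigned set at a moment when the field is $s$, then for every $A\subset\Lambda$,*
$$H_s(S)\le H_s(A)+\sum_{v\in A\setminus S}Q_v.\tag{5}$$

*Proof.* The description of $S(s)$ shows that $s_v$, and hence $Q$, does not depend on the rule. The order of assignment is a function of $(\xi_v)$. The surplus clauses on $v$ are the points of its process in $(\xi_v,\xi_v+Q_v]$, which gives the law of $X$ and (4).

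Adding the sites of $A$ in their order of assignment, we get
$$H_s(A)=\sum_{v\in A}\big(\xi_v-s-J_v(S_v\cap A)\big)\ge\sum_{v\in A}(s_v-s-Q_v),$$
with equality for $A=S$. Since $s_v\le s$ on $S$ and $s_v\ge s$ off $S$, subtraction gives (5). ∎

*Successful regime ($\alpha<\alpha_{\rm R}$).* By (2), each assignment creates on average at most $\rho<1$ unit clauses. The number of pending variables is thus dominated by a subcritical queue with Poisson arrivals, and has bounded mean. An assignment adds at most $a_{uv}\le C/V$ to $Q_v$ for each $v$ that is pending after it, and nothing for other sites. So $\mathbb E\,Q\le CN/V$, and Jensen's inequality in (4) proves Theorem 2(a).

*Failure regime.* Apply (5) at the start of the run, with $A=\{v:\xi_v\le K\gamma\tau^{K-1}\}$. We have $t^K\ge K\tau^{K-1}t-(K-1)\tau^K$ and $\sum_zt_z(A)=|A|$. Hence, by (1),
$$Q\ge-H_0(A)\ge\sum_vY_\tau(\xi_v)-CN/V.\tag{6}$$
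Since $P_{\rm succ}\le\mathbb E\,e^{-bQ}$ for $0\le b\le1/2$, this proves the left inequality of Theorem 1.

To understand $\omega$, consider the distribution functions $G$ on $[0,\infty)$ with density proportional to $e^{-\xi-bY_\tau(\xi)}$. The case $b=0$ is the exponential law. Put
$$\sigma(t)=G^{-1}(t)-K\gamma t^{K-1},\qquad f_s(t)=\int_0^t(\sigma(u)-s)\,du,\qquad q_G=-\min f_0 .$$
For the exponential law, $f_s(t)=h(t)-st-\gamma t^K$, so $q_G=q$, and $\sigma'(t)=(1-\delta_2(t))/(1-t)$.

In general, $\sigma'(t)<0$ exactly when $K(K-1)\gamma t^{K-2}G'(G^{-1}(t))>1$. The function $G'\circ G^{-1}$ is concave, with slopes $b-1$ and then $-1$. The left side is therefore strictly log-concave, and it vanishes at $0$ and $1$. So $\sigma$ goes from $0$ to $\infty$ and either increases throughout, or increases, decreases and increases again. We call the second case a *loop*.

When there is a loop, there is a unique *Maxwell field* $s_{\rm M}$ such that $f_{s_{\rm M}}$ has two global minimisers $t_-<t_+$ in $[0,1]$. If $s_{\rm M}\le0$, then $t_-=0$. Let $\bar\sigma$ equal $s_{\rm M}$ on $[t_-,t_+]$ and $\sigma$ elsewhere. Without a loop, let $\bar\sigma=\sigma$. In both cases $\bar\sigma$ is the derivative of the convex envelope of $f_0$, and
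$$\int_0^1\bar\sigma(t)_+\,dt=f_0(1)+q_G=\mathbb E_G\,\xi-\gamma+q_G,\qquad -K\gamma\le\bar\sigma(t)_+-G^{-1}(t)\le0.\tag{7}$$

Next let $\Psi_G(t)=\mathbb E_G\,Y_t(\xi)$. Its derivative is $K(K-1)\gamma t^{K-2}\big(G(K\gamma t^{K-1})-t\big)$, which has the sign of $-\sigma(t)$. At every zero of $\sigma$ we have $\Psi_G=-f_0$. Hence $\max\Psi_G=q_G$.

Write $\Omega(b,\tau)=-\ln\mathbb E\,e^{-bY_\tau}$, and let $\Psi$ refer to the exponential law. Taylor's formula gives $\Omega(b,\tau)=b\Psi(\tau)-b^2v/2$, where $v\le C$ is the variance of $Y_\tau$ under an intermediate tilt. If $\Psi(\tau)>0$, then $\tau$ exceeds the first positive zero of $\sigma$, so $\tau\ge c$ and $v\ge c$. It follows that $cq^2\le\omega\le Cq^2$. The definition of $q$ shows that it is of order $(\alpha-\alpha_{\rm M})_+$. This proves the last claim of Theorem 1.

We shall need a law $G$ in the above family for which
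$$\tfrac12q_G+\mathbb E_G\ln\big(e^{\xi}G'(\xi)\big)=\omega.\tag{8}$$
If $\alpha\le\alpha_{\rm M}$, the exponential law will do. Otherwise take a maximiser $(b,\tau)$ of $\Omega$, which has $b,\tau>0$, and set $G'(\xi)=e^{\omega-\xi-bY_\tau(\xi)}$.

At this point $\partial_b\Omega=\Psi_G(\tau)$ and $\partial_\tau\Omega=b\Psi_G'(\tau)$. Since $\Psi_G'(1)<0$, we get $\sigma(\tau)=0$. Also $\Psi_G(\tau)\ge0$, with equality unless $b=1/2$. Now $\sigma$ has at most two positive zeros, and $\Psi_G<0$ at the first. So $\Psi_G(\tau)=q_G$, and the left side of (8) is $\omega+(\tfrac12-b)q_G=\omega$.

*Droplets and fronts.* Let $w$ be the indicator of the centred unit cube in $\mathbb R^d$. For a profile $\phi:\mathbb R^d\to[0,1]$ and $s\ge0$, define
$$\mathcal J\phi=K\gamma\,w*(w*\phi)^{K-1},\qquad T_s\phi=G(s+\mathcal J\phi).$$
Both maps are monotone, and their images are $C$-Lipschitz functions. A constant $t$ satisfies $t\le T_st$ exactly when $\sigma(t)\le s$.

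Suppose that there is a loop. Let $s_*=\max(s_{\rm M},0)$, and let $s^*>s_*$ be the value of $\sigma$ at its local maximum. For $s\in[s_*,s^*)$ the equation $\sigma=s$ has three solutions $r_0<r_1<r_2$. The next lemma is a variant of the potential arguments used for spatially coupled codes [11].

**Lemma 2.** *(a) For $s\in(s_*,s^*)$ there are a closed cube $\Gamma$ and a profile $\psi:\mathbb R^d\to[r_0,r_2]$ with $\psi\le T_s\psi$ and $\max\psi\ge r_1$. The profile is Lipschitz on $\Gamma$ and equals $r_0$ outside $\Gamma$.*

*(b) For $s=s_*$ there is a nonincreasing $C$-Lipschitz profile $\phi:\mathbb R\to[r_0,r_2]$ with $\phi\le T_s\phi$, $\phi(+\infty)=r_0$ and $\phi(-\infty)\ge r_1$.*

*Proof.* (a) Keep the value $r_0$ outside $\Gamma$. On $\Gamma$ set $\psi_0=r_2$ and $\psi_{k+1}=T_s\psi_k$. This sequence decreases to a profile $\psi\ge r_0$ with $\psi\le T_s\psi$, and equality holds on $\Gamma$. Consider
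$$\mathcal F(\phi)=\int\Big[\int_0^{\phi(x)}(G^{-1}(u)-s)\,du-\gamma(w*\phi)(x)^K-f_s(r_0)\Big]dx .$$
Replacing the concave term by its tangent at $\psi_k$ gives a majorant of $\mathcal F$. Among profiles equal to $r_0$ outside $\Gamma$, this majorant is minimised by $\psi_{k+1}$. So $\mathcal F(\psi_k)$ is nonincreasing.

Since $f_s(r_2)<f_s(r_0)$, the negative volume term in $\mathcal F(\psi_0)$ outweighs the boundary term when $\Gamma$ is large. Then $\mathcal F(\psi)<0$, so $m=\max\psi>r_0$. From $\psi\le T_s\psi$ we get $m\le T_sm$, which forces $m\ge r_1$.

(b) Take $d=1$ in (a), and put $\tilde\psi(x)=\sup_{y\ge x}\psi(y)$ and $\phi_s=T_s\tilde\psi$. By monotonicity, $\tilde\psi\le\phi_s\le T_s\phi_s$. The function $\phi_s$ is nonincreasing and $C$-Lipschitz, and we translate it so that $\phi_s(0)=(r_0+r_1)/2$. As $s\downarrow s_*$, a subsequence converges locally uniformly to a profile $\phi\le T_{s_*}\phi$. Its limits at $\pm\infty$ satisfy $\sigma\le s_*$, so neither lies in $(r_0,r_1)$. ∎

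*Rate function.* Fluctuations of the $\xi_v$ can pin a front. We remove them by conditioning on a small discrepancy. The following estimate adapts the self-balancing walk of Alweiss, Liu and Sawhney [12], who also combine it with dyadic decompositions.

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be independent centred random vectors in $\mathbb R^m$ with $\|Z_i\|_1\le1$. Put $\beta=\ln(4nm)$. If $u\ge8\beta$, then*
$$\mathbb P\big(\|Z_1+\dots+Z_n\|_\infty\le u\big)\ge\tfrac14\exp(-128\,n\beta^2/u^2).$$

*Proof.* Put $A=u^2/(8\beta)$, so that $A\ge u\ge6$. Let $z_i=Z_1+\dots+Z_i$, and let $E_i$ be the event that $\|z_j\|_\infty\le u$ for all $j<i$. Define a law $\tilde{\mathbb P}$ by giving $Z_i$ the conditional density $1-\langle z_{i-1},Z_i\rangle/A$ on $E_i$, and density $1$ otherwise. We claim that
$$\tilde{\mathbb E}\big[e^{\langle p,z_i\rangle};E_i\big]\le e^{2A\|p\|_2^2}\qquad\text{whenever }\|p\|_2\le1 .$$

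Let $x=\langle p,Z_i\rangle\in[-1,1]$ and $\eta=\mathbb E[Z_i(e^x-1)]$. On $E_i$, the conditional expectation of $e^x$ under $\tilde{\mathbb P}$ is
$$\mathbb E\,e^x-\langle z_{i-1},\eta\rangle/A\le\exp\big(\mathbb E\,x^2-\langle z_{i-1},\eta\rangle/A\big).$$
Moreover $\langle p,\eta\rangle\ge\mathbb E\,x^2/2$ and $\|\eta\|_2^2\le3\,\mathbb E\,x^2$. Hence $\|p-\eta/A\|_2^2\le\|p\|_2^2-\mathbb E\,x^2/(2A)$, and the claim follows by induction on $i$.

Take for $p$ the coordinate vectors multiplied by $\pm u/(4A)$. A union bound shows that some $\|z_i\|_\infty$ exceeds $u$ with $\tilde{\mathbb P}$-probability at most $2nme^{-\beta}=1/2$. The relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is at most $n(u/A)^2$. For any event $E$, the quantity $\tilde{\mathbb P}(E)\ln(1/\mathbb P(E))$ is at most this entropy plus $\ln2$. The lemma follows. ∎

We now prove the right inequality of Theorem 1. Take $G$ as in (8). We use a family of $C$-Lipschitz profiles $\phi_y$ on $\mathbb R$, indexed by $y\in[0,1]$. For each $x$, the value $\phi_y(x)$ rises continuously from $0$ to $1$. There is also a nondecreasing field $r(y)$ such that, for all $x$ and all $y<1$,
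$$\phi_y\le T_{r(y)}\phi_y,\qquad r(y)=\bar\sigma(\phi_y(x))_+ .\tag{9}$$
Without a loop, constant profiles suffice. With a loop, take $\phi$ from Lemma 2(b) and concatenate three stages:

1. the constants from $0$ to $r_0$;
2. the translates $\phi(\cdot-a)$, with $a$ going from $-\infty$ to $+\infty$;
3. the constants from $\phi(-\infty)$ to $1$.

Write the first coordinate of a site as $v_1\in\{0,\dots,L-1\}$, and put $x_v=v_1/W$. The *nucleus* $\mathcal N$ is the slab where $v_1<W$ or $v_1\ge L-W$. Cut its complement into segments of $W$ sites parallel to the first axis.

For $v\notin\mathcal N$, let $y_v$ be the first $y$ with $\phi_y(x_v)=G(\xi_v)$. If $\xi_v$ has law $G$, then $\mathbb P(y_v\le y)=\phi_y(x_v)$. Put
$$\zeta(\xi)=\tfrac12\big(\gamma+\bar\sigma(G(\xi))_+-\xi\big)+\ln\big(e^\xi G'(\xi)\big).$$
By (7) and (8), $\zeta$ is bounded and $\mathbb E_G\,\zeta=\omega$.

Let $D=CW^{1/3}\ell^4$. Call a segment *balanced* if the sum of $\zeta(\xi_v)$ over it is at most $W\omega+D$ and, for all its subintervals $I$ and all $y$,
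$$\#\{v\in I:y_v<y\}\ge\sum_{v\in I}\phi_y(x_v)-D.\tag{10}$$
Under the law $G$, a segment is balanced with probability at least $\exp(-CW^{1/3}\ell^2)$.

To see this, cut $[0,1]$ into $W$ consecutive pieces, each containing on average one of the $y_v$ of the segment. Let $j_v$ be the index of the piece containing $y_v$. Form a vector from $\zeta(\xi_v)-\omega$ and the centred indicators of the events $(v,j_v)\in I\times I'$, where $I$ and $I'$ are dyadic intervals. It has $O(W^2)$ coordinates and $1$-norm $O(\ell^2)$. Normalise it and apply Lemma 3 with $u=W^{1/3}$. Every rectangle is a disjoint union of $O(\ell^2)$ dyadic ones. Rounding $y$ down to the previous cut point lowers the sum in (10) by at most $1$. This gives the claim.

Suppose that all segments are balanced, and put $A_y=\mathcal N\cup\{v:y_v<y\}$. By (1) and (10), there is $\kappa=O(D/W)$, which we take at least $1/W$, such that
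$$J_v(A_y)\ge\mathcal J\phi_y(x_v)-\kappa\qquad\text{for all }v\notin\mathcal N\text{ and all }y.$$
Suppose also that $\xi_v\le\kappa$ on $\mathcal N$. We show by induction on $y_v$ that $s_v\le r(y_v)+\kappa$ outside $\mathcal N$.

The induction hypothesis gives $A_{y_v}\subset S(r(y_v)+\kappa)$. By (9),
$$\xi_v\le r(y_v)+\mathcal J\phi_{y_v}(x_v)\le r(y_v)+\kappa+J_v(A_{y_v}).$$
Stability of $S(r(y_v)+\kappa)$ now shows that this set contains $v$.

Thus $s_v\le\bar\sigma(G(\xi_v))_++\kappa$ outside $\mathcal N$, while $s_v\le\xi_v$ on $\mathcal N$. Insert these bounds into (3) and (4), and change the law of the $\xi_v$ outside $\mathcal N$ to $G$. This yields
$$P_{\rm succ}\ge\big(e^{-\gamma/2}(1-e^{-\kappa})\big)^{|\mathcal N|}\,e^{-\kappa N/2}\prod_{\rm segments}\mathbb E_G\Big[e^{-\sum_v\zeta(\xi_v)};\ \text{balanced}\Big].$$
There are at most $N/W$ factors in the product, each at least $e^{-W\omega-CD}$. Since $|\mathcal N|\le2NW/L$, Theorem 1 follows. So does the right inequality of Theorem 2(b). ∎

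*Critical regime ($d=1$, $\alpha>\alpha_{\rm R}$).* It remains to prove that the power $W^{-2/3}$ cannot be improved. We first show that a run with little heat has few fronts, which move in long avalanches. We then show that a long avalanche near a front almost always produces a surplus clause. Set
$$n=\lceil W^{2/3}\ell^2\rceil,\qquad g=\lceil W^{1/3}\ell^3\rceil,\qquad \Delta=1/g,\qquad M=NW^{-2/3}\ell^{-10}.$$
In view of Theorem 1, it suffices to show that $-\ln P_{\rm succ}\ge cM$. That theorem already gives this bound when $\alpha\ge\alpha_{\rm M}+\sqrt{M/N}$, so we assume the contrary.

From now on $G$ is exponential. There is a loop because $\alpha>\alpha_{\rm R}$. If $s_{\rm M}<0$, then $|s_{\rm M}|t_+\le q$, so $|s_{\rm M}|=o(\Delta)$. The *critical period* is the part of the run with $|s-s_{\rm M}|\le\Delta$.

Let $F=f_{s_{\rm M}}-\min f_{s_{\rm M}}$, which vanishes only at $t_\pm$. Choose $\rho<1$ with $\delta_2(t_\pm)<\rho$, and let $\mathcal U=\{t:\delta_2(t)>\rho\}$. The closure of this interval lies in $(t_-,t_+)$, and $\sigma'\ge1-\rho$ outside $\mathcal U$. Put $t_0=(K-2)/(K-1)$, and choose $c_0\in(0,1/6]$ with $[t_0-2c_0,t_0+2c_0]\subset\mathcal U$. By compactness, these choices and their margins are uniform in $\alpha$.

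At a given moment, call a block *hot* if it meets a window with $t_z\in\mathcal U$. Call it *open* if its own density lies in $[t_0-c_0,t_0+c_0]$. Since $|t_{z+1}-t_z|\le1/W$, the windows within distance $2W$ of a hot block contribute at least $cW$ to $\sum_zF(t_z)$. Finally, cut the ring into *sectors*, each made of between $g$ and $2g$ consecutive blocks.

**Step 1: there are few fronts.** Let $\varepsilon_z$ be the uniform distance between $G$ and the empirical distribution function of the $\xi_v$ in $B_z$. We always have $\varepsilon_z\ge1/(2W)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that $\mathbb P(\varepsilon_z>x)\le2e^{-2Wx^2}$. It gives $\mathbb E\,e^{W\varepsilon_z^2}\le3$. Hölder's inequality over the residues of $z$ modulo $W$ then gives $\mathbb E\exp\sum_z\varepsilon_z^2\le3^{N/W}$. Together with Lemma 1, this shows that
$$P_{\rm succ}\le\mathbb P(\mathcal G)+3e^{-M/2},\qquad \mathcal G=\Big\{Q\le M,\ X\le M,\ \sum_z\varepsilon_z^2\le M\Big\}.\tag{11}$$
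On $\mathcal G$, Cauchy–Schwarz gives
$$Q+\ell\sum_z\varepsilon_z=o(\Delta N).\tag{12}$$

Write $H_s=\sum_zH_{s,z}$, where
$$H_{s,z}(A)=\frac1W\sum_{v\in A\cap B_z}(\xi_v-s)-\gamma\binom{|A\cap B_z|}K\Big/\binom WK .$$
The sum of any $tW$ of the $\xi_v$ in $B_z$ is at least $W\int_0^\infty(t-\varepsilon_z-G(x))_+dx=Wh((t-\varepsilon_z)_+)$. Put $A_\pm=\{v:G(\xi_v)\le t_\pm\}$. In the critical period we obtain, for every $A$,
$$H_{s,z}(A)\ge f_s(t_z(A))-C\ell\varepsilon_z,\qquad H_{s,z}(A_\pm)\le f_s(t_\pm)+C\varepsilon_z.\tag{13}$$

Assume that $\mathcal G$ holds. By (5), (12) and (13), at every moment of the critical period and for both signs,
$$\sum_z\big[F(t_z)+(s-s_{\rm M})(t_\pm-t_z)\big]\le o(\Delta N).\tag{14}$$
In particular, the hot blocks contain at most $C\Delta N$ sites.

Take $s=s_{\rm M}+\Delta$ and the upper sign in (14). A summand is at least $c\Delta$ unless $t_z$ lies above $\mathcal U$. Every summand is at least $-C\Delta^2$, because $F''\ge1-\rho$ on $[t_+,1)$. So all but $o(N)$ windows lie above $\mathcal U$ at the end of the period.

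In the same way, all but $o(N)$ windows lie below $\mathcal U$ at its start. This is trivial if the period starts at $s=0$. By the Lipschitz property of $t_z$, all but $o(N/W)$ blocks cross the whole interval $[t_0-c_0,t_0+c_0]$ during the period.

Call a sector $I$ *regular* if $\sum_{v\in I}Q_v+\ell\sum_{z\in I}\varepsilon_z\le W$. By (12), the fraction of irregular sectors is $o(1)$. For a regular sector, apply (5) with $A=(S\setminus I)\cup(A_+\cap I)$. At most $2W$ windows straddle the boundary of $I$, and each has $H_{s,z}(A)-H_{s,z}(S)\le C$. Hence, by (13),
$$\sum_{B_z\subset I}F(t_z)\le CW+\Delta|I|\le C'W .$$
So a regular sector contains at most a constant number $C_1$ of hot blocks at every moment of the period.

Call an assignment *marked* if it is made during the critical period, in an open block of a regular sector. We have proved that
$$\text{on }\mathcal G\text{ there are at least }c_0N\text{ marked assignments.}\tag{15}$$

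**Step 2: rounds.** Lemma 1 allows us to choose the order of service. When some variable is pending, take the first sector that contains one, and put all the pending sites of that sector in a queue. They form generation $0$.

Serve the queue in order of arrival. A site that becomes pending joins the queue as a child of the site just assigned, one generation later. The *round* stops as soon as one of the following holds, and it takes the first name that applies.

- It is *dead* if the queue is empty.
- It is *full* if it has assigned $n$ sites, or has made more than $n$ new sites pending.
- It is *deep* if all of generation $g-1$ has been assigned. Generation $g$ is then nonempty.

A round assigns at most $n$ sites, and it reaches only its own sector and the two adjacent ones. There are at most $2N/n$ full rounds.

Fix a small $\varepsilon>0$. Call a round *wide* if it assigns at least $\varepsilon n$ sites of a single block while that block is open. Call it *exceptional* if it is wide or deep and produces no surplus clause.

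**Lemma 4.** *Given any history before a round, the round is exceptional with probability $o(1)$, uniformly as $W\to\infty$.*

*Proof for wide rounds.* An open block has density at least $1/3$. Two sites in the same half of it share at least $W/5$ windows of density at least $1/12$. For such sites, (2) gives $a_{uv}\ge c/W$.

A wide round assigns at least $\varepsilon n/2$ sites in one such half, and they belong to at most $g$ generations. So at least $c\varepsilon^2n^2/g$ pairs of them lie in the same generation. When the first site of such a pair is assigned, the second is already pending.

Let $\mu$ be the sum of $a_{uv}$ over the assigned sites $u$ of the round and the other sites $v$ pending at that moment. For a wide round, $\mu\ge c\varepsilon^2n^2/(gW)\ge c'\varepsilon^2\ell$. The process $e^\mu\,\mathbf 1\{\text{no surplus so far}\}$ is a supermartingale. So a wide round without surplus has probability at most $e^{-c'\varepsilon^2\ell}$.

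*Proof for deep rounds.* Let $S$ be the assigned set at the start, and let $A_0$ be generation $0$. Generate the unit clauses from a Poisson hypergraph of intensity $\nu$ on the $K$-sets with at least two sites outside $S$. An edge is *found* when all but one of its sites have been assigned. It then gives a unit clause on the remaining site, its *head*. Let $\mathbb P_\beta$ refer to intensity $\beta\nu$, and let $E$ be the event that the round is deep without surplus.

A *derivation* is a sequence of edges $e_1,e_2,\dots$ in which $e_i$ has exactly one site $v_i$ outside $S\cup A_0\cup\{v_1,\dots,v_{i-1}\}$. Let $E'$ be the event that some derivation has indices $i_1<\dots<i_g$ with $v_{i_j}\in e_{i_{j+1}}$ for all $j<g$. This event is increasing in the hypergraph, and it contains $E$.

Assume $E$, and delete each edge independently with probability $p=2\ln n/g$. Generation $g$ has at most $n$ sites. With probability at least $1-ne^{-pg}\ge1/2$, each of them loses an edge on its line of descent. We claim that $E'$ then fails.

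Consider a derivation in the thinned hypergraph. We show by induction that $e_i$ was found in the round, that its head was $v_i$, and that the line of descent of $v_i$ is intact. The last property implies that $v_i$ has generation less than $g$, and so was assigned in the round.

By the induction hypothesis, all sites of $e_i\setminus v_i$ were assigned by the end of the round. So $e_i$ was found. As there was no surplus, its head lies outside $S\cup A_0$ and is the head of no other found edge. It is therefore none of $v_1,\dots,v_{i-1}$, and must be $v_i$. The parent of $v_i$ lies in $e_i\setminus S$, so it belongs to $A_0$ or is an earlier $v_j$. This completes the induction.

Along a chain $v_{i_1},v_{i_2},\dots$ as in $E'$, generations strictly increase, because the queue is served in order. They also lie in $\{1,\dots,g-1\}$. The claim follows, and hence
$$\mathbb P_\beta(E)\le2\big[\mathbb P_\beta(E')-\mathbb P_{(1-p)\beta}(E')\big].$$
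Sum this over $\beta=(1-p)^j$ with $0\le j<1/(p\sqrt n)$. There are at least $c\ell$ terms, and the right side telescopes. So $\mathbb P_{1-x}(E)\le C/\ell$ for some $x\in[0,n^{-1/2}]$.

We return to $\beta=1$ by a change of measure, in the spirit of influence bounds for decision trees [14]. Suppose that the round finds $k$ edges and examines a total intensity $m$. The likelihood ratios of its history under $\mathbb P_{1\pm x}$, relative to $\mathbb P_1$, are $R_\pm=(1\pm x)^ke^{\mp xm}$. On $E$ we have $k\le n$, so $R_+R_-\ge(1-1/n)^n\ge1/4$. By Cauchy–Schwarz,
$$\mathbb P_1(E)\le2\,\mathbb E_1\big[\mathbf 1_E\sqrt{R_+R_-}\big]\le2\sqrt{\mathbb P_{1-x}(E)}=o(1).\qquad∎$$

**Step 3: free choices rarely matter.** From now on we count only rounds in the critical period. A round is *initial* if it is started by a free choice. An initial round is *relevant* if it is deep, or if it assigns a site in a block that was hot when the round began.

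A block that is open at some moment of a round was hot at its start, because $n/W<c_0$. So an initial round with a marked assignment is relevant.

Consider a state $S$ with no pending variable, and call a site hot if its block is hot. Let $\bar a_{uv}$ be the value of $a_{uv}$ when every count $|S\cap B_z|$ is increased by $n$. This symmetric array bounds $a_{uv}$ throughout the next round. By (2), its row sums over unassigned sites are at most $C$. At a site that is not hot they are at most $\rho'=(1+\rho)/2$.

Given the free choice $v_0$, a sequence $v_0,\dots,v_j$ is a line of descent with probability at most $\prod_i\bar a_{v_{i-1}v_i}$. Sum this over the sequences whose only hot site is $v_j$, summing first over $v_0$, then over $v_1$, and so on. Add the sequences with $j=g$ in which $v_0,\dots,v_{g-1}$ are not hot. We obtain
$$\sum_{v_0\notin S}\mathbb P(\text{the round is relevant}\mid v_0)\le C\,\#\{\text{hot sites}\}+N(\rho')^g .$$

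As the field rises, each unassigned site is chosen at rate one. The left side is therefore the intensity, in the variable $s$, of the process that counts relevant rounds. On $\mathcal G$, its integral over the critical period is $O(\Delta^2N)=o(N/n)$, by Step 1. The exponential supermartingale of this counting process gives
$$\mathbb P\big(\mathcal G\text{ holds and more than }\varepsilon N/n\text{ rounds are relevant}\big)\le e^{-\varepsilon N/(2n)}.\tag{16}$$

**Step 4: counting.** Let $k=\lceil10N/n\rceil$. By Lemma 4, the probability that more than $\varepsilon N/n$ of the first $k$ non-initial rounds are exceptional is at most
$$2^k\,(o(1))^{\varepsilon N/n}\le e^{-N/n}.\tag{17}$$
Suppose that $\mathcal G$ holds and that neither of the events in (16) and (17) occurs. We derive a contradiction. Note that at most $M=o(N/n)$ rounds produce a surplus clause.

Follow the number of sectors that contain pending sites. It equals $1$ at the start of an avalanche. A dead round lowers it by $1$, and any other round raises it by at most $2$. Hence the number of non-initial rounds begun so far is at most three times the number of earlier full or deep rounds.

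A deep round is relevant, is exceptional, or produces a surplus clause. If a $k$-th non-initial round began, we would therefore have $k\le3(2+3\varepsilon)N/n$. This is false for small $\varepsilon$. So there are fewer than $k$ non-initial rounds.

The relevant rounds, the exceptional non-initial rounds and the rounds with surplus together make at most $3\varepsilon N$ assignments. The other initial rounds make no marked assignment. Each remaining round is not wide, and its marked assignments lie in at most $3C_1$ blocks. The number of marked assignments is thus at most
$$3\varepsilon N+3C_1\varepsilon nk\le(3+33C_1)\varepsilon N .$$
For small $\varepsilon$ this contradicts (15).

We conclude that $\mathbb P(\mathcal G)\le2e^{-\varepsilon N/(2n)}\le e^{-M}$. By (11), $-\ln P_{\rm succ}\ge cM$, which completes the proof of Theorem 2. ∎

*Typical runs ($d\ge2$).* We prove Theorem 3, with $G$ exponential. Taking expectations in (6) and optimising over $\tau$ gives $\mathbb E\,Q/N\ge q-C/V$.

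For the converse, (3) gives
$$\mathbb E\,Q/N=\gamma-1+\int_0^\infty\mathbb P(0\notin S(s))\,ds,$$
and the integrand is at most $e^{-s}$. Let $t^*(s)$ be the minimiser of $f_s$. By (7), $\int_0^\infty(1-t^*(s))\,ds=1-\gamma+q$.

We may work on $\mathbb Z^d$. Indeed, a site of the smallest $s$-stable subset of $\mathbb Z^d$ is reached by finitely many additions, and these remain valid on every large torus. It suffices to show, for almost every $s>0$, that
$$\liminf_{W\to\infty}\mathbb P(0\in S(s))\ge t^*(s)\qquad\text{on }\mathbb Z^d.\tag{18}$$

Write $\xi_v=\min(\xi_v',\xi_v'')$, with independent exponential variables of rates $1-1/W$ and $1/W$. Call a block *good* if, for all its sub-boxes $I$ and all $t\in[0,1]$,
$$\#\{v\in I:G(\xi'_v)\le t\}\ge t|I|-\varepsilon V .$$
Blocks are good independently. For fixed $\varepsilon>0$, the law of large numbers on a finite grid of boxes and levels shows that the probability of being good tends to one.

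Measure lengths in units of $W$. Say that a profile $\phi$ is *covered* on a region if $S(s)$ contains every site $v$ of that region with $G(\xi_v)\le\phi(v/W)$. Fix $s'<s$. Let $\phi$ be a constant, or a translate of a fixed profile from Lemma 2(a). Riemann sums in (1) and stability of $S(s)$ give the following rule, once $\varepsilon$ is small and $W$ is large.

*If $\phi$ is covered on all blocks within sup-distance $2$ of a point, and these blocks are good, then $T_{s'}\phi$ is covered at that point.*

Starting from $\phi=0$, each iterate $T_{s'}^k0$ is covered wherever a large enough neighbourhood is good. These constants increase to the smallest solution of $\sigma=s'$. Suppose that there is no loop, or that $s\notin[s_*,s^*]$. Then this solution is $t^*(s')$ for $s'$ close to $s$, and translation invariance gives (18).

Now let $s_*<s''<s'<s<s^*$, and take $\psi$ and $\Gamma$ from Lemma 2(a) at the field $s''$. The previous paragraph covers the background value $r_0(s'')<r_0(s')$ inside large good regions. Since $\mathcal J\psi$ is Lipschitz,
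$$T_{s'}\psi(\cdot-a)\ge T_{s''}\psi(\cdot-a')\ge\psi(\cdot-a')\qquad\text{if }|a-a'|\le c(s'-s'').$$
Hence there is a radius $r$, independent of $W$, with the following property. If $\psi(\cdot-a)$ is covered on $a+\Gamma$ at one point $a$ of a path whose $r$-neighbourhood is good, then the same holds at every point of the path.

A site percolation with a fixed range of dependence, and with marginals tending to one, dominates an independent percolation with parameter tending to one [15]. Since $d\ge2$, the origin therefore lies on an infinite path of the above kind with probability tending to one.

Given the $\xi'_v$, such a path almost surely has a point $a$ for which $\xi''_v\le s$ throughout $a+\Gamma$. All these sites belong to $S(s)$, so $\psi(\cdot-a)$ is covered there. The droplet can then be moved to the origin, and around any fixed good neighbourhood of it.

Thus, with probability tending to one, the constant $\max\psi\ge r_1(s'')>r_1(s')$ is covered on any fixed neighbourhood of the origin. Its iterates under $T_{s'}$ increase to $r_2(s')=t^*(s')$. Letting $s'\uparrow s$ and $\varepsilon\downarrow0$ proves (18), and Theorem 3 follows from (4). ∎

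*Universality.* Two features of the mean-field transition fail in every finite dimension, in the limit of Theorem 1. The rate becomes positive at $\alpha_{\rm M}$ instead of $\alpha_{\rm R}$, and it grows with exponent $2$ instead of $5/2$. The function $\omega$ is the same for all $d\ge1$.

In one dimension, take $W$ of order $N^a$ with $0<a<3/5$, and put $\epsilon=\alpha/\alpha_{\rm M}-1$. Up to logarithmic factors, Theorem 2(b) reads
$$-\ln P_{\rm succ}\approx N^{\lambda}\big(1+(\epsilon_+N^\theta)^2\big),\qquad\lambda=1-\frac{2a}3,\qquad\theta=\frac a3 .$$
So $\theta\ne1/3$ does occur, as envisaged in [1]. The exponents do not depend on $K$, and the critical order $N^\lambda$ persists on all of $(\alpha_{\rm R},\alpha_{\rm M}]$.

Several questions remain open. We have not removed the logarithms or identified a scaling function. For $d\ge2$ we have not determined the exponent in the intermediate interval. The success probability on a typical fixed formula is not determined by the average studied here. Finally, the mapping uses the fact that free choices ignore the clauses, so heuristics such as GUC will need another argument.

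**References**

[1] C. Deroulers and R. Monasson, *Critical behaviour of combinatorial search algorithms, and the unitary-propagation universality class*, arXiv:cond-mat/0405319; *Criticality and universality in the unit-propagation search rule*, arXiv:cond-mat/0508125.

[2] M.-T. Chao and J. Franco, Inform. Sci. **51** (1990) 289; A. Frieze and S. Suen, J. Algorithms **20** (1996) 312.

[3] J. L. Lebowitz and O. Penrose, J. Math. Phys. **7** (1966) 98.

[4] J. M. Schwarz and A. A. Middleton, arXiv:cond-mat/0309240.

[5] A. Montanari and A. Sinton, *A simple one dimensional glassy Kac model*, arXiv:0705.0054.

[6] S. H. Hassani, N. Macris and R. Urbanke, J. Stat. Phys. **150** (2013) 807.

[7] D. Achlioptas, S. H. Hassani, N. Macris and R. Urbanke, *Bounds for random constraint satisfaction problems via spatial coupling*, Proc. SODA (2016).

[8] O. Dubois and J. Mandler, Proc. FOCS (2002); B. Pittel and G. B. Sorkin, Combin. Probab. Comput. **25** (2016) 236.

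[9] T. Sellke, J. Appl. Probab. **20** (1983) 390.

[10] J. P. Sethna, K. Dahmen, S. Kartha, J. A. Krumhansl, B. W. Roberts and J. D. Shore, Phys. Rev. Lett. **70** (1993) 3347.

[11] A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, IEEE Trans. Inf. Theory **60** (2014) 6943; S. Kudekar, T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory **61** (2015) 4117.

[12] R. Alweiss, Y. P. Liu and M. Sawhney, *Discrepancy minimization via a self-balancing walk*, arXiv:2006.14009.

[13] P. Massart, Ann. Probab. **18** (1990) 1269.

[14] R. O'Donnell and R. A. Servedio, SIAM J. Comput. **37** (2007) 827.

[15] T. M. Liggett, R. H. Schonmann and A. M. Stacey, Ann. Probab. **25** (1997) 71.
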